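# OPTIMAL DENSITY ESTIMATION FROM RUNS AND DERIVATIVES OF SMOOTH NONDEGENERATE SIMULATION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how accurately the density of a simulation output can be estimated when each run reports its input, its output, and the input derivatives up to order $r$. The model maps $d$ uniform inputs to $m<d$ outputs. It is known only to have $s\ge\max(2,r)$ bounded continuous derivatives and to be nondegenerate over the estimation window. For independent runs and $d>2s$, we find the exact order of the minimax mean integrated square error for every $r$. If $r>1+m/2$, a likelihood ratio estimator with suitable control variates is unbiased, beats the canonical rate, and is rate optimal among all adaptive sampling methods. If $r\le 1+m/2$ and $d>2s$, no unbiased estimator based on independent runs has bounded integrated variance over the class, and neither Latin hypercube sampling nor scrambled $(0,k,d)$-nets improve the rate.

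## 1 INTRODUCTION

A simulation model turns a random input $Y$ with known distribution into an output $X=h(Y)$. We want to estimate the density $f$ of $X$ from $n$ runs, with small mean integrated square error (MISE). If only independent outputs are kept, no generally unbiased estimator exists (Rosenblatt 1956). For a twice differentiable univariate density, a kernel density estimator (KDE) then has MISE $\mathcal O(n^{-4/5})$ (Scott 2015). A simulator offers two further resources: we can record more from each run, and we can choose the inputs.

Several methods use the first resource to reach the canonical rate $\mathcal O(n^{-1})$. The likelihood ratio density estimator (LRDE) of Puchhammer and L'Ecuyer (2022), which extends Laub et al. (2019), uses a change of variable fitted by hand to the structure of $h$. The generalized likelihood ratio (GLR) method (Peng et al. 2018; Peng et al. 2020; Ren and Fu 2025) computes its weight from first and second derivatives of the model. So do the estimators obtained from Malliavin calculus and Dirichlet forms (Kohatsu-Higa and Pettersson 2002; Bouleau 2005). For vector outputs, the corresponding second-order formula has infinite variance (Kohatsu-Higa and Yasuda 2009).

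As for the second resource, Ben Abdellah et al. (2021) combine a KDE with stratification and randomized quasi-Monte Carlo (RQMC), and prove better rates in low dimension. Ditkowski et al. (2020) use the density of a spline surrogate, with squared error $\mathcal O(n^{-2(s-1)/d})$ for a nondegenerate model with $s$ derivatives and $d$ inputs. Conditioning combined with RQMC can be much faster, but it requires a computable conditional density and control of mixed derivatives (L'Ecuyer et al. 2022; Gilbert et al. 2023).

These results concern particular estimators. They leave open whether second derivatives are needed when no structure is known, whether a better point set can replace them, and whether $n^{-1}$ is the best rate they allow.

We answer these questions for smooth nondegenerate models. Take for instance a scalar output, $s=3$, and $d\ge7$. With independent runs, the smallest worst-case MISE has order
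$$n^{-\max\{4/5,\ (4/7)(1+6/d)\}},\qquad n^{-(4/5)(1+4/d)},\qquad n^{-1-3/d},$$
when the runs report input-output pairs, gradients as well, or Hessians as well, respectively. No design whose points are spread out, in a sense defined below, improves the first two rates. No design at all improves the third, which we attain with an unbiased estimator. Unbiased estimation with bounded integrated variance is impossible in the first two cases. We prove the corresponding statements for all orders of derivatives and all output dimensions. We know of no earlier matching bounds of this kind.

Our estimator combines known ideas. Integration by parts with weights that vanish on the boundary appears in Bally et al. (2007). Surrogate control variates, and the bump argument of Section 3.4, go back to Bakhvalov (1959) for integrals. Krieg et al. (2022) and Blanchet et al. (2023) treat surrogates built from independent points. What we add is a control variate that needs no more derivatives of $h$ than the estimator it corrects. The main lower bound is a van Trees argument (Gill and Levit 1995). Its difficulty is that the observations are exact, so they have no likelihood to differentiate. We instead construct a flow on the space of models that changes the density and fixes every observation.

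Section 2 gives the setting and develops the estimator. Section 3 proves the lower bounds. Section 4 works out the scalar case, and Section 5 concludes.

## 2 A LIKELIHOOD RATIO ESTIMATOR WITH CONTROL VARIATES

### 2.1 Setting

Fix integers $d>m\ge1$, $s\ge2$, and $0\le r\le s$, and put $\beta=s-1$. Let $Y$ be uniform on $R=[0,1]^d$ and let $X=h(Y)\in\mathbb R^m$. We estimate $f$ on $W=[1/3,2/3]^m$, and we put $W'=[1/6,5/6]^m$. For a map $u$ with $m\times d$ Jacobian matrix $J_u$, define
$$\Lambda(y)=\operatorname{diag}\big(y_1(1-y_1),\dots,y_d(1-y_d)\big),\qquad \Sigma_u=J_u\Lambda J_u^\top .$$
Fix $L\ge2$ and $0<c_0\le1/8$. Let $\mathcal H$ be the class of models that satisfy the following.

**Assumption 1** The map $h$ is in $C^s(R;\mathbb R^m)$, and:

(A1) Its components and their partial derivatives up to order $s$ are bounded by $L$ in absolute value.

(A2) The eigenvalues of $\Sigma_h(y)$ are at least $c_0$ whenever $h(y)\in W'$.

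Condition (A2) keeps the window away from the critical values of the restrictions of $h$ to the faces of $R$, including its interior. For a $C^\infty$ model, these values form a compact null set by Sard's theorem. After rescaling the output, such a model therefore satisfies Assumption 1 around almost every level, for some $L$ and $c_0$. Every map close enough in $C^s$ to $\pi(y)=(y_1,\dots,y_m)$ belongs to $\mathcal H$.

A *run of order $r$* at $y$ returns $y$ and all $\partial^\alpha h(y)$ with $|\alpha|\le r$. An estimator $\hat f$ is a measurable, possibly randomized, function of $n$ runs. We measure cost by $n$ and error by
$$\operatorname{MISE}=\mathbb E\int_W(\hat f(x)-f(x))^2\,dx .$$
The estimator is *unbiased* if $\mathbb E\hat f(x)=f(x)$ for almost every $x\in W$ and every $h\in\mathcal H$. Its MISE then equals its integrated variance (IV). The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $C$ involve constants that depend only on $d,m,s,L,c_0$, and in Section 3 also on the constants in (12).

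The optimal exponents will be
$$\nu_r=\begin{cases}
\max\Big\{\dfrac{2\beta}{2\beta+m},\ \dfrac{2\beta}{2s+m}\Big(1+\dfrac{2s}{d}\Big)\Big\}, & r=0,\\[2ex]
\dfrac{2\beta}{2(s-r)+m}\Big(1+\dfrac{2(s-r)}{d}\Big), & 1\le r\le 1+m/2,\\[2ex]
\nu_*:=1+\dfrac{2\beta-m}{d}, & r>1+m/2 .
\end{cases}\tag{1}$$
Put $\mathcal E_r(n)=n^{-\nu_r}\log n$ if $r=1+m/2$, and $\mathcal E_r(n)=n^{-\nu_r}$ otherwise.

The middle expression in (1), multiplied by $d$, equals
$$2\beta+(d-m)\frac{2\beta}{2\beta+m-2(r-1)} .$$
Also, $d\nu_*=2\beta+d-m>2\beta d/(2\beta+m)$. Hence $2\beta/d<\nu_r<\nu_*$ for $r<1+m/2$, and $\nu_r=\nu_*$ for $r=1+m/2$.

Let $\rho$ be the power of $1/2$ in $[n^{-1/d},2n^{-1/d})$. For $r\le1+m/2$, define
$$\delta_n=n^{-\nu_r/(2\beta)},\qquad I(\delta)=n\big(1+\delta^{2-2r}\rho^{-2(s-r)}\big).$$
Then $\rho/\delta_n$ grows as a positive power of $n$, and substitution gives
$$\delta_n^{2\beta+m}I(\delta_n)\asymp1. \tag{2}$$

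### 2.2 A likelihood ratio identity without boundary terms

Put $V_u=\Lambda J_u^\top\Sigma_u^{-1}$, so that $J_uV_u$ is the identity matrix. For $\xi\in\mathbb R^m$, the vector field $V_u\xi$ moves $u$ at velocity $\xi$ and is tangent to every face of $R$. It is the infinitesimal form of a change of variable that leaves the integration domain fixed.

Let $u\in C^2$, let $a\in C^1$, and suppose $\Sigma_u$ is invertible on the support of $a$. For Lipschitz $\Psi$, the divergence theorem gives
$$\int_R\Psi\,\operatorname{div}(aV_u\xi)\,dy=-\int_R a\,\nabla\Psi\cdot V_u\xi\,dy. \tag{3}$$
For $\xi\ne0$, define $D_ua=\mathrm i|\xi|^{-2}\operatorname{div}(aV_u\xi)$ and $\gamma_u=|\xi|^{-2}\xi^\top J_hV_u\xi$. Taking $\Psi=e^{\mathrm i\xi\cdot h}$ yields
$$\int_Re^{\mathrm i\xi\cdot h}\gamma_ua\,dy=\int_Re^{\mathrm i\xi\cdot h}D_ua\,dy,\qquad\text{with }\gamma_h=1. \tag{4}$$
From now on, sums over $\xi$ run over $2\pi\mathbb Z^m$.

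**Lemma 1** For $h\in\mathcal H$, the output has a density $f\lesssim1$ on $W'$. If $a\in C^{\beta}(R)$ is supported in $h^{-1}(W')$, then $\mu_h(\xi)=\int_Re^{\mathrm i\xi\cdot h}a\,dy$ satisfies
$$\sum_\xi|\xi|^{2\beta}|\mu_h(\xi)|^2\lesssim\sum_{|\alpha|\le\beta}\int_R|\partial^\alpha a|^2dy .$$

*Proof.* If $h(y)\in W'$, then $\det(J_hJ_h^\top)(y)\ge c_0^m$. By the Cauchy–Binet formula, some $m\times m$ submatrix of $J_h(y)$ has a bounded inverse. By (A1), $h$ is then bi-Lipschitz in the corresponding $m$ inputs on a cube of fixed size around $y$. The image under $h$ of Lebesgue measure on this cube has a bounded density, and a bounded number of such cubes cover $h^{-1}(W')$.

Now let $a_l$ be the result of applying $a\mapsto\operatorname{div}(aV_he_l)$ to $a$ a total of $\beta$ times, where $e_l$ is the $l$th unit vector. By (3), the numbers $(-\mathrm i\xi_l)^\beta\mu_h(\xi)$ are the Fourier coefficients on $[0,1]^m$ of $f(x)\mathbb E[a_l(Y)\mid X=x]$. This function vanishes outside $W'$, and its squared $L^2$ norm is $\lesssim\mathbb E|a_l(Y)|^2$. Apply Parseval's identity and sum over $l$. □

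### 2.3 The surrogate

Let the inputs $Y^1,\dots,Y^n$ be independent and uniform. We build a surrogate $g$ from the values of $h$ at the first $\lfloor n/2\rfloor$ of them.

Call a dyadic cube *filled* if each of its $M^d$ congruent subcubes contains one of these points, and select the first point in each subcube. By equivalence of norms on polynomials, we can fix $M$ so that the maximum modulus over the cube of any polynomial of degree less than $s$ is at most twice its maximum modulus at the selected points.

Let $A$ be the event that all dyadic cubes with side in $[\rho^{2/3},2\rho^{2/3})$ are filled. On $A$, each dyadic cube $Q$ of side $\rho$ lies in a smallest filled dyadic cube $\tilde Q$. Let $P_Q$ be the least squares polynomial fit of degree less than $s$ to $h$ at the selected points of $\tilde Q$. Take a smooth partition of unity $\lambda_Q$ on $R$, with $\lambda_Q$ supported in the concentric cube $3Q$ and $|\partial^\alpha\lambda_Q|\lesssim\rho^{-|\alpha|}$ for $|\alpha|\le s$. Set $g=\sum_Q\lambda_QP_Q$. Let $\rho\,\tau(y)$ be the largest side of $\tilde Q$ among the cubes with $y\in3Q$.

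**Lemma 2** The probability of $A^c$ decays faster than any power of $n$. For each $p>0$, $\mathbb E[\mathbb I_A\tau(y)^p]$ is bounded uniformly in $y$ and $n$. On $A$,
$$|\partial^\alpha(h-g)(y)|\lesssim\tau(y)^s\rho^{s-|\alpha|}\quad\text{for }|\alpha|\le s,\qquad \|h-g\|_{C^1}\lesssim\rho^{1/3}. \tag{5}$$

*Proof.* A cube of side $\ell$ is unfilled with probability at most $M^d\exp(-\lfloor n/2\rfloor(\ell/M)^d)$. Union bounds give the first two claims.

If $\tilde Q$ has side $\ell$, compare $P_Q$ with the Taylor polynomial of $h$ of degree $s-1$ at its center. Least squares projection is a contraction, so the two differ by $\mathcal O(\ell^s)$ at the selected points, and hence on $\tilde Q$. It follows that $|\partial^\alpha(h-P_Q)|\lesssim\ell^{s-|\alpha|}$ on $R\cap3\tilde Q$. The product rule gives the first bound in (5). The second follows from $\tau\le2\rho^{-1/3}$ and $s\ge2$. □

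Choose a smooth $\chi:\mathbb R^m\to[0,1]$ that equals 1 within sup-distance $1/24$ of $W$ and vanishes beyond sup-distance $1/12$. Put $a=\chi\circ g$. For large $n$, on $A$, we have $a=1$ on $h^{-1}(W)$. Moreover, on the support of $a$, we have $h\in W'$ and the eigenvalues of $\Sigma_g$ are at least $c_0/2$. Therefore
$$f(x)=\sum_\xi\mu_h(\xi)e^{-\mathrm i\xi\cdot x}\quad\text{in }L^2(W).$$
For the finitely many smaller $n$, we take $A$ empty. The numbers $\mu_g(\xi)=\int_Re^{\mathrm i\xi\cdot g}a\,dy$ require no further runs, and $\mu_h(0)=\mu_g(0)$.

### 2.4 The estimator

For $\xi\neq0$, we define functions $Z_k$ of $y$ that can be evaluated from one run of order $k$:
$$\begin{aligned}
Z_0&=\mu_g+(e^{\mathrm i\xi\cdot h}-e^{\mathrm i\xi\cdot g})\,a,\\
Z_k&=\mu_g+(e^{\mathrm i\xi\cdot h}-e^{\mathrm i\xi\cdot g})D_g^ka+e^{\mathrm i\xi\cdot h}\big(D_h^{k-1}a-\gamma_gD_g^{k-1}a\big),\qquad 1\le k<s,\\
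Z_s&=e^{\mathrm i\xi\cdot h}D_h^{s-1}a .
\end{aligned}\tag{6}$$
The middle line integrates by parts $k$ times, but the last step follows the vector field of the surrogate. This is why it needs only $k$ derivatives of $h$.

Each $Z_k$ has integral $\mu_h(\xi)$. Indeed, by (4), $e^{\mathrm i\xi\cdot h}D_h^{k-1}a$ integrates to $\mu_h$, and $e^{\mathrm i\xi\cdot h}(D_g^ka-\gamma_gD_g^{k-1}a)$ integrates to zero. By (4) with $g$ in place of $h$, $e^{\mathrm i\xi\cdot g}D_g^ka$ integrates to $\mu_g$.

To bound the variances, note that $|\xi|^kD_u^ka$ is a fixed polynomial in $y$, $\xi/|\xi|$, the entries of $\Sigma_u^{-1}$, the derivatives of $a$ up to order $k$, and those of $u$ up to order $k+1$. Using (5) and $\Sigma_h^{-1}-\Sigma_g^{-1}=\Sigma_h^{-1}(\Sigma_g-\Sigma_h)\Sigma_g^{-1}$, we obtain on the support of $a$:
$$\begin{aligned}
|D_g^ka|+|D_h^ka|&\lesssim\tau^C|\xi|^{-k} &&(0\le k<s),\\
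|D_h^{k-1}a-D_g^{k-1}a|&\lesssim\tau^C|\xi|^{1-k}\rho^{s-k} &&(1\le k<s),\\
|1-\gamma_g|\lesssim\tau^C\rho^{s-1},\qquad |e^{\mathrm i\xi\cdot h}-e^{\mathrm i\xi\cdot g}|&\lesssim\tau^C|\xi|\rho^s .
\end{aligned}$$
Let $\mathcal F$ be generated by the first $\lfloor n/2\rfloor$ runs, and let $Y$ be a new uniform input. By Lemma 2,
$$\mathbb E\big[\mathbb I_A\operatorname{Var}(Z_k(Y)\mid\mathcal F)\big]\lesssim|\xi|^{2-2k}\rho^{2(s-k)},\qquad0\le k\le s. \tag{7}$$
The variance of $Z_0$ is also at most 4.

On $A$, put $\hat\mu(0)=\mu_g(0)$. For $\xi\ne0$, let $\hat\mu(\xi)$ be the average of $Z_k$ over the remaining runs, where $k=\min(r,1)$ if $|\xi|\le1/\rho$ and $k=r$ otherwise. The estimator is
$$\hat f(x)=\operatorname{Re}\sum_{|\xi|\le T}\hat\mu(\xi)e^{-\mathrm i\xi\cdot x},\qquad T=\begin{cases}1/\delta_n,&r\le1+m/2,\\ \infty,&r>1+m/2.\end{cases}\tag{8}$$
On $A^c$, put $\hat f=0$ if $r\le1+m/2$. If $r>1+m/2$, use (8) with $a=\chi\circ h$, averaging $a$ for $\xi=0$ and $e^{\mathrm i\xi\cdot h}D_h^{r-1}a$ for $\xi\ne0$ over the remaining runs.

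**Theorem 1** With $n\ge2$ independent runs of order $r$, this estimator satisfies $\sup_{h\in\mathcal H}\operatorname{MISE}\lesssim\mathcal E_r(n)$. If $r>1+m/2$, it is unbiased and $\nu_r>1$.

*Proof.* On $A^c$, the $L^2$ norm of $\hat f$ is bounded, because $\sum_{\xi\ne0}|\xi|^{2-2r}<\infty$ when $r>1+m/2$. This event is therefore negligible. On $A$, Lemmas 1 and 2 bound the expected contribution of the omitted frequencies by $CT^{-2\beta}$, which is zero or $Cn^{-\nu_r}$.

It remains to sum the variances. For $r=0$, (7) and (2) bound the sum by a constant times
$$n^{-1}\delta_n^{-m}\min(1,\rho^{2s}\delta_n^{-2})\asymp\delta_n^{-m}/I(\delta_n)\asymp n^{-\nu_0}.$$
For $r\ge1$, the bound is
$$\frac{\rho^{2\beta-m}}n+\frac{\rho^{2(s-r)}}n\sum_{1/\rho<|\xi|\le T}|\xi|^{2-2r}\lesssim\frac{\rho^{2(s-r)}}n\times\begin{cases}\delta_n^{2r-2-m},&r<1+m/2,\\ \log n,&r=1+m/2,\\ \rho^{2r-2-m},&r>1+m/2.\end{cases}$$
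This has order $\mathcal E_r(n)$ in each case. When $T=\infty$, the series (8) converges in mean square and every coefficient is unbiased given $\mathcal F$, so $\hat f$ is unbiased. In that case $2\beta\ge2r-2>m$, so $\nu_*>1$. □

## 3 LOWER BOUNDS FOR ALL ESTIMATORS

### 3.1 A family of models

In Sections 3.1 to 3.3, the design $(Y^1,\dots,Y^n)$ may be deterministic or random, but it is *nonadaptive*: it does not depend on $h$. Fix $q>2s$. For now, $\rho$ can be any sufficiently small power of $1/2$. We build models from a signal, which is to be estimated, and a background, which hides it.

For the signal, let $\psi$ be a compactly supported orthonormal wavelet of class $C^{s+2}$ (Daubechies 1988). Thus $\int\psi=0$, and the normalized dyadic dilates and translates of $\psi$ are orthonormal. For dyadic $\delta\le\rho$, let $\{\psi_j:j\in\mathcal J_\delta\}$ consist of the functions $\delta^{-m/2}\prod_{l=1}^m\psi(x_l/\delta-k_l)$, $k\in\mathbb Z^m$, that are supported in $W$. They are orthonormal within and across scales, and $|\mathcal J_\delta|\asymp\delta^{-m}$. Let $W_j$ be the smallest box containing the support of $\psi_j$. At each scale, these boxes have bounded overlap.

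Take a small constant $\varepsilon>0$, a finite set $\mathcal D$ of such scales, and amplitudes $\sigma_\delta>0$ with
$$\sum_{\delta\in\mathcal D}\sigma_\delta\,\delta^{-\beta-m/2}\le\varepsilon. \tag{9}$$
For $\delta\in\mathcal D$, $j\in\mathcal J_\delta$, and $t\in\mathbb R^d$, put
$$w_j(t)=\sigma_\delta\int_{-\infty}^{t_1}\psi_j(x,t_2,\dots,t_m)\,dx .$$
This function vanishes unless $\pi(t)\in W_j$, and $|\partial^\alpha w_j|\lesssim\sigma_\delta\delta^{1-m/2-|\alpha|}$ for $|\alpha|\le s$.

For the background, let $\phi$ be smooth, equal to 1 on $[-1,1]^d$, and supported in $[-2,2]^d$. At level $l\ge0$, put $\rho_l=2^{-l}\rho$. The *nodes* of this level are the points $c\in\rho_l\mathbb Z^d$ within sup-distance $\rho_l$ of $W\times[0,1]^{d-m}$. Define
$$N_\omega(t)=\varepsilon\rho^s\sum_{l\ge0}2^{-lq/2}\sum_c\sum_{|\alpha|\le r}\omega_{l,c,\alpha}\,\phi\Big(\frac{t-c}{\rho_l}\Big)\Big(\frac{t-c}{\rho_l}\Big)^\alpha,$$
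$$\Gamma(t)=t_1+\sum_j\theta_jw_j(t)+N_\omega(t),\qquad\Phi(t)=(\Gamma(t),t_2,\dots,t_d).$$

Suppose all coefficients $\theta_j$ and $\omega_{l,c,\alpha}$ lie in $[-2,2]$. By (9) and $q>2s$, we have $\|\Gamma-t_1\|_{C^s}\lesssim\varepsilon$. Also, $\Gamma=t_1$ when $t_1\notin(0,1)$. We can therefore fix $\varepsilon$ so that $\Phi$ is a 2-Lipschitz diffeomorphism of $\mathbb R^d$ that maps $R$ onto itself, $\partial_1\Gamma\ge1/2$, and
$$h=\pi\circ\Phi^{-1}\in\mathcal H .$$
We parametrize the inverse map because this makes $f$ affine in the coefficients. Indeed, $\Phi^{-1}(Y)$ has density $\partial_1\Gamma$ on $R$, so
$$f=1+\sum_{\delta\in\mathcal D}\sum_{j\in\mathcal J_\delta}\sigma_\delta\theta_j\psi_j+\zeta_\omega,\qquad\zeta_\omega(x)=\int_{[0,1]^{d-m}}\partial_1N_\omega(x,t')\,dt'. \tag{10}$$

Let the coefficients be independent of each other and of the design, with density proportional to $e^{-U}$ on $(-1,1)$, where $U(x)=1/(1-x^2)$. Expectations now include this prior. Level $l$ contributes $\mathcal O(\rho_l^{-d})$ independent centered terms to $\zeta_\omega$. Each is $\mathcal O(\rho_l^{\beta+d-m})$ and is supported in a set of volume $\mathcal O(\rho_l^m)$. Hence
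$$\mathbb E\|\zeta_\omega\|_{L^2(W)}^2\lesssim\sum_{l\ge0}\rho_l^{2\beta+d-m}\lesssim\rho^{2\beta+d-m}. \tag{11}$$

### 3.2 A flow that fixes the observations

Let $\Delta_i=\min_{k\ne i}|Y^i-Y^k|$, and define
$$\tilde I(\delta)=n+\delta^{2-2r}\rho^{-2(s-r)}\sum_{i=1}^n\mathbb E\big[1+(\rho/\Delta_i)^q\big].$$
A *statistic* is a measurable, possibly randomized, function of the $n$ runs of order $r$.

**Lemma 3** Suppose $\mathbb E\Delta_i^{-q}<\infty$ for all $i$. There are random variables $S_j$ such that $\mathbb E[\theta_jS_j]=1$, $\mathbb E[HS_j]=0$ for every square integrable statistic $H$, and
$$\sum_{j\in\mathcal J_\delta}\mathbb E\big[(S_j-U'(\theta_j))^2\big]\lesssim\sigma_\delta^2\,\delta^{-m}\tilde I(\delta)\qquad\text{for each }\delta\in\mathcal D .$$

*Proof.* Condition on the design $(y^1,\dots,y^n)$ and on any auxiliary randomization. Let $l_i$ be the smallest level with $\rho_{l_i}\le\Delta_i/(24\sqrt d)$, so that $2^{l_i}\lesssim1+\rho/\Delta_i$. Condition also on the coefficients at levels above $\max_il_i$. The remaining coefficients, including $\theta$, form a finite vector $z$ with a smooth, compactly supported density $p$.

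Put $t^i=\Phi^{-1}(y^i)$. Only its first coordinate $t^i_1$ depends on $z$, and this dependence is $C^2$ by the implicit function theorem. Since $\Phi$ is 2-Lipschitz, $|t^i-t^k|\ge\max(\Delta_i,\Delta_k)/2$.

*Step 1: the vector field.* Fix $j\in\mathcal J_\delta$. Let $P_i$ be the Taylor polynomial of $w_j$ of degree $r$ at $t^i$. Take a smooth $\lambda$ supported in $(-1,1)^d$ whose integer translates sum to 1. Expanding $P_i$ around each node of level $l_i$ defines a coefficient vector $\Xi$ with
$$N_\Xi(t)=\sum_{i=1}^n\sum_c\lambda\Big(\frac{t^i-c}{\rho_{l_i}}\Big)\phi\Big(\frac{t-c}{\rho_{l_i}}\Big)P_i(t).$$
The vector $\Xi$ is a $C^2$ function of $(t_1^1,\dots,t_1^n)$. If $P_i\ne0$, then $\pi(t^i)\in W$, so every grid point with nonzero weight $\lambda$ is a node. The $i$th term thus equals $P_i$ near $t^i$. It is supported in the ball of radius $\Delta_i/8$ around $t^i$, and these balls are disjoint. Consequently,
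$$G=w_j-N_\Xi$$
vanishes at every $t^i$ together with its derivatives up to order $r$. This remains true when the $t^i_1$ are varied freely in a small neighborhood and $\Xi$ is recomputed.

Let $v(z)$ have $\theta$-part $e_j$ and $\omega$-part $-\Xi$. For small $\kappa$, replacing $z$ by $z+\kappa v(z)$ adds $\kappa G$ to $\Gamma$. This changes neither the $t^i$ nor the derivatives of $\Gamma$ up to order $r$ at these points. By the inverse function theorem, it does not change the observations. It does not change $v$ either, so the directional derivative $\partial_vv$ is zero.

*Step 2: the score.* Define
$$S_j=-\operatorname{div}(pv)/p=\sum_kv_kU'(z_k)-\operatorname{div}v .$$
For small $\kappa$, the map $z\mapsto z+\kappa v(z)$ is a diffeomorphism between neighborhoods of the support of $p$. A bounded statistic $H$ is invariant under it, so
$$\int Hp\,dz=\int H(z)\,p(z+\kappa v)\det(\mathrm{Id}+\kappa\nabla v)\,dz .$$
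Differentiating at $\kappa=0$ gives $\mathbb E[HS_j]=0$.

Integration by parts gives $\mathbb E[\Psi S_j]=\mathbb E[\partial_v\Psi]$ for $\Psi=\theta_j$, $U'(\theta_j)$, and $S_j$. No boundary terms arise, since $e^{-U}$ vanishes to infinite order at $\pm1$. The first choice gives $\mathbb E[\theta_jS_j]=1$. From
$$0=\operatorname{div}(\partial_vv)=\partial_v\operatorname{div}v+\operatorname{tr}((\nabla v)^2),$$
we get $\partial_vS_j=\sum_kv_k^2U''(z_k)+\operatorname{tr}((\nabla v)^2)$. Since $\mathbb E[U'(\theta_j)^2]=\mathbb E[U''(\theta_j)]$, the other two choices give
$$\mathbb E\big[(S_j-U'(\theta_j))^2\big]=\mathbb E\sum_{l,c,\alpha}\Xi_{l,c,\alpha}^2U''(\omega_{l,c,\alpha})+\mathbb E\operatorname{tr}((\nabla v)^2).$$
We bound these two terms in turn.

*Step 3: the first term.* In the variable $(t-c)/\rho_{l_i}$, for a node with nonzero weight, the coefficients of $P_i$ are
$$\lesssim\sigma_\delta\delta^{1-m/2}(\rho/\delta)^r\,\mathbb I[\pi(t^i)\in W_j].$$
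At most one $i$ contributes to each coordinate of $\Xi$, because the balls of Step 1 are disjoint. Put $Q_{l,c}=c+[-2\rho_l,2\rho_l]^d$. Bounded overlap of the $W_j$ gives
$$\sum_{j\in\mathcal J_\delta}\Xi_{l,c,\alpha}^2\lesssim\sigma_\delta^2\delta^{2-2r-m}\rho^{-2(s-r)}\sum_{i:\,l_i=l}2^{lq}\,\mathbb I[t^i\in Q_{l,c}].$$
The event $\{t^i\in Q_{l,c}\}$ does not depend on $\omega_{l,c,\alpha}$. Indeed, if the unique solution of $\Phi(t)=y^i$ lies outside $Q_{l,c}$ for one value of that coefficient, it is the solution for all values. The constant $\mathbb E[U''(\omega_{l,c,\alpha})]$ therefore factors out. Each $t^i$ lies in at most $5^d$ cubes of level $l_i$. Summed over $j$, the first term is thus
$$\lesssim\sigma_\delta^2\delta^{2-2r-m}\rho^{-2(s-r)}\sum_i\big(1+(\rho/\Delta_i)^q\big).$$

*Step 4: the trace.* The field $v$ depends on $z$ only through $(t_1^1,\dots,t^n_1)$. Hence $\operatorname{tr}((\nabla v)^2)=\operatorname{tr}(B^2)$, where $B_{ik}=\nabla_zt^i_1\cdot\partial v/\partial t^k_1$. Let $G_k$ be the derivative of the function $G$ with respect to its parameter $t_1^k$. Differentiating $\Gamma(t^i)=y_1^i$ in the direction $\partial v/\partial t_1^k$ gives
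$$B_{ik}=-G_k(t^i)/\partial_1\Gamma(t^i).$$
Differentiating the identity $G(t^i)=0$ gives $G_k(t^i)=-\mathbb I[i=k]\,\partial_1G(t^i)$. Thus $B$ is diagonal, and it vanishes if $r\ge1$. If $r=0$, then $P_i$ is constant, so $|B_{ii}|\le2\sigma_\delta|\psi_j(\pi(t^i))|$. In both cases, the sum of the traces over $j\in\mathcal J_\delta$ is $\lesssim\sigma_\delta^2\delta^{-m}n$.

Averaging over the variables on which we conditioned proves the bound. In particular, $S_j$ is square integrable, so $\mathbb E[HS_j]=0$ extends to square integrable $H$. □

### 3.3 Dispersed designs

We call a sequence of nonadaptive designs *dispersed* if, for some $q>2s$ and $K_0<\infty$,
$$\frac1n\sum_{i=1}^n\mathbb E\big[(n^{1/d}\Delta_i)^{-q}\big]\le K_0 . \tag{12}$$

**Example 1** A design whose points are at least a constant times $n^{-1/d}$ apart is dispersed, however it is randomized. Next, suppose that given $Y^i$, the other points have intensity $\mathcal O(n)$. Then $\mathbb P[\Delta_i\le t]=\mathcal O(nt^d)$, so (12) holds when $d>2s$, with any $q\in(2s,d)$. This covers independent runs, stratification into $n$ congruent cubes, and Latin hypercube sampling.

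It also covers $(0,k,d)$-nets in a fixed base $b$ under nested uniform scrambling (Owen 1997). At most $nb^{-|\alpha|}$ other points share exactly $\alpha_l$ leading digits with $Y^i$ in each coordinate $l$. Given $Y^i$, each of them is uniform on a set of volume $b^{-|\alpha|}(1-1/b)^d$, and these sets are disjoint for different $\alpha$. □

**Theorem 2** Let $r\le1+m/2$, and let the design be dispersed. For all large $n$, every estimator based on the $n$ runs of order $r$ has $\sup_{h\in\mathcal H}\operatorname{MISE}\gtrsim\mathcal E_r(n)$.

*Proof.* Take $\rho$ as in Section 2.1. Then (12) gives $\tilde I\lesssim I$. Let $\mathcal D$ consist of the dyadic scales in $[\delta_n,\rho]$, and put $\sigma_\delta=c_1I(\delta)^{-1/2}$. The quantity $\delta^{2\beta+m}I(\delta)$ at least doubles when $\delta$ doubles. By (2), condition (9) therefore holds for a small constant $c_1$. Lemma 3 gives $\sum_{j\in\mathcal J_\delta}\mathbb ES_j^2\lesssim\delta^{-m}$.

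We may assume that the worst-case MISE is finite. The statistics $H_j=\langle\hat f-1,\psi_j\rangle/\sigma_\delta$ then satisfy $\mathbb E[(\theta_j-H_j)S_j]=1$. Summing over $j\in\mathcal J_\delta$ and applying the Cauchy–Schwarz inequality gives
$$\sum_{j\in\mathcal J_\delta}\mathbb E(\theta_j-H_j)^2\gtrsim\delta^{-m}.$$
By (10), Bessel's inequality, and (11), there is a constant $c_2>0$ such that
$$\sup_{h\in\mathcal H}\operatorname{MISE}\ge\frac12\sum_{\delta\in\mathcal D}\sigma_\delta^2\sum_{j\in\mathcal J_\delta}\mathbb E(\theta_j-H_j)^2-\mathbb E\|\zeta_\omega\|^2\ge c_2\sum_{\delta\in\mathcal D}\frac{\delta^{-m}}{I(\delta)}-Cn^{-\nu_*}.$$
If $r<1+m/2$, the smallest scale contributes $\asymp n^{-\nu_r}$ by (2), and $\nu_r<\nu_*$. If $r=1+m/2$, each of the $\asymp\log n$ scales contributes $\asymp n^{-\nu_*}$. The negative term is of smaller order in both cases. □

The same flow shows when unbiasedness is possible.

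**Theorem 3** Let $r\le1+m/2$. Fix $n\ge2$ and a nonadaptive design with $\mathbb E\Delta_i^{-q}<\infty$ for all $i$ and some $q>2s$. No unbiased estimator based on these runs of order $r$ has bounded IV over $\mathcal H$. In particular, for independent runs and $d>2s$, such an estimator exists if and only if $r>1+m/2$.

*Proof.* Suppose one exists. By Lemma 1, $\mathbb E\|\hat f-1\|^2$ is bounded over $\mathcal H$. Fix a small $\rho$, and choose any finite $\mathcal D$ with amplitudes satisfying (9). Constants in this proof may depend on $n$, $\rho$, and the design, but not on $\mathcal D$. Since $r\le1+m/2$, we have $\tilde I(\delta)\lesssim1+\delta^{2-2r}\lesssim\delta^{-m}$.

Put $H_j=\langle\hat f-1,\psi_j\rangle$. Unbiasedness and (10) give $\mathbb E[H_j\mid\theta,\omega]=\sigma_\delta\theta_j+\langle\zeta_\omega,\psi_j\rangle$. Since $\mathbb E[U'(\theta_j)]=0$ and $\mathbb E[\theta_jU'(\theta_j)]=1$, Lemma 3 gives
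$$\mathbb E\big[H_j(U'(\theta_j)-S_j)\big]=\sigma_\delta .$$
Sum over $j\in\mathcal J_\delta$, and apply the Cauchy–Schwarz inequality and the bound of Lemma 3. This yields
$$\sum_{j\in\mathcal J_\delta}\mathbb EH_j^2\gtrsim\delta^{-m}/\tilde I(\delta)\gtrsim1 .$$
By Bessel's inequality, $\mathbb E\|\hat f-1\|^2\gtrsim|\mathcal D|$, which is a contradiction for large $\mathcal D$. The last claim follows from Example 1 and Theorem 1. □

### 3.4 Arbitrary designs

We now allow each input to depend on all earlier observations.

**Theorem 4** Every randomized estimator based on $n$ adaptively chosen runs, of any order up to $s$, has $\sup_{h\in\mathcal H}\operatorname{MISE}\gtrsim n^{-\nu_*}$. If $s\ge\lfloor m/2\rfloor+3$, a nonadaptive design attains this rate with runs of order 0.

*Proof.* Choose $2n$ disjoint open cubes $Q_k\subset W\times[0,1]^{d-m}$ of side $\ell\asymp n^{-1/d}$. Let $b_k$ be the copy on $Q_k$ of a fixed smooth, nonnegative, nonzero bump with compact support in $(0,1)^d$. Put
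$$h=\pi+\varepsilon\ell^s\sum_k\vartheta_kb_k\,e_1,$$
where the $\vartheta_k\in\{0,1\}$ are independent fair bits. For a small fixed $\varepsilon$, we have $h\in\mathcal H$, and $h$ maps $Q_k$ onto $\pi(Q_k)$.

Thus $f=1+\sum_k\vartheta_kf_k$, where the deterministic function $f_k$ vanishes outside $\pi(Q_k)$, $\int f_k=0$, and $\int x_1f_k\,dx\asymp\ell^{s+d}$. Centering $x_1$ on $\pi(Q_k)$ and applying the Cauchy–Schwarz inequality gives $\|f_k\|^2\gtrsim\ell^{2\beta+2d-m}$. At least $n$ cubes are never visited, and given the observations, their bits remain independent and fair. The posterior variance gives $\mathbb E\|\hat f-f\|^2\gtrsim n\ell^{2\beta+2d-m}\asymp n^{-\nu_*}$.

For the second claim, apply Theorem 1 with $r=\lfloor m/2\rfloor+2\le s-1$. The surrogate uses only values. Replace each remaining run by a grid of $(r+1)^d$ runs of order 0 inside $R$, with mesh $\eta=n^{-s}$ and a corner at $Y^i$. Finite differences give all derivatives up to order $r$ with error $\mathcal O(\eta)$. By the polynomial structure noted before (7), this changes $Z_k$ by $\mathcal O(\tau^C\eta|\xi|^{1-k})$. The same bound, without $\tau$, applies to the terms used on $A^c$. The mean squared $L^2$ change in $\hat f$ is therefore $\mathcal O(\eta^2\rho^{-m})=\mathcal O(n^{-\nu_*})$, and the number of runs grows by a constant factor. □

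Together, Theorems 1, 2, and 4 show that for $d>2s$ and every $0\le r\le s$, the minimax MISE from independent runs of order $r$ is $\asymp\mathcal E_r(n)$.

## 4 EXAMPLE: A SCALAR OUTPUT

Let $m=1$, $r=2$, and $s\ge3$. Here the optimal rate can be attained without a Fourier series. On the event $A$, put
$$S=\operatorname{div}(aV_h),\qquad b_1=\operatorname{div}(aV_g),\qquad b_2=\operatorname{div}(b_1V_g),\qquad\gamma=J_hV_g .$$
Applying (3) to smooth functions of $h$ shows that $f(x)=\mathbb E[\mathbb I[X\le x]S(Y)]$ for almost every $x\in W$. This is an LRDE of the usual form.

Let $K(t)=e^{-|t|/\rho}/(2\rho)$, let $K_1$ be its distribution function, and let $K_2(t)=\mathbb I[t\ge0]-K_1(t)$. Then $K_2=-\rho^2K'$ away from zero. Define
$$F_h(x)=K(x-h)\big[(1-\gamma)a-\rho^2b_2\big]+K_2(x-h)\,[S-\gamma b_1]+K_1(x-h)\,b_1 .$$
With all kernels evaluated at $x-h$, the difference between $F_h(x)$ and the LRDE is
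$$(Ka-K_1S)+(K_1b_1-K\gamma a)-(\rho^2Kb_2+K_2\gamma b_1).$$
Each bracket has integral zero by (3). Replacing $h$ by $g$ in $F_h$ gives $F_g(x)=K_1(x-g)b_1-\rho^2K(x-g)b_2$. Hence
$$F_h(x)-F_g(x)+\int_RF_g(x)\,dy, \tag{13}$$
evaluated at a new uniform input, is an unbiased one-run estimator of $f(x)$.

We have $\|K\|_2\asymp\rho^{-1/2}$ and $\|K_2\|_2\asymp\rho^{1/2}$. Also, translating $K_1$ or $\rho^2K$ by $t$ changes it in $L^2$ by at most $|t|\|K\|_2$ or $|t|\|K_2\|_2$, respectively. So (5) gives $\|F_h-F_g\|_{L^2(dx)}\lesssim\tau^C\rho^{s-3/2}$. Average (13) over the remaining runs, and treat $A^c$ as before. The resulting IV is $\mathcal O(n^{-1-(2s-3)/d})$, which is optimal by Theorem 4. Exponential localization itself is due to Kohatsu-Higa and Pettersson (2002) and Bouchard et al. (2004). The better rate comes from the surrogate terms.

Table 1 evaluates (1) for $s=3$.

Table 1: Minimax MISE exponents $\nu_r$ for independent runs, with $m=1$ and $s=3$.

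| Recorded in each run | $d=7$ | $d=11$ | $d=15$ | $d=20$ | $d=50$ |
|---|---|---|---|---|---|
| Input and output | 1.061 | 0.883 | 0.800 | 0.800 | 0.800 |
| Also the gradient | 1.257 | 1.091 | 1.013 | 0.960 | 0.864 |
| Also the Hessian | 1.429 | 1.273 | 1.200 | 1.150 | 1.060 |

For $d\ge15$, no estimator based on input-output pairs from a dispersed design beats the KDE rate. For $d\ge17$, adding gradients does not give the canonical rate. The clustered design of Theorem 4, in contrast, attains the last row from values alone. On this class, then, grouping the inputs gives a better rate than spreading them out. The derivative-free LRDEs of Puchhammer and L'Ecuyer (2022) escape these bounds because they use a known symmetry of $h$, such as homogeneity.

## 5 CONCLUSION

For smooth nondegenerate models with $d>\max(m,2s)$, we determined the minimax MISE from independent runs for every order of recorded derivatives. Unbiased estimation with bounded IV is possible exactly when $r>1+m/2$. Beyond that threshold, neither more derivatives nor adaptive sampling improve the rate. For scalar outputs in this setting, the second derivatives used by the GLR and Malliavin estimators are therefore both necessary and sufficient.

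Several questions remain. For independent runs with $d\le2s$ and $r\le1+m/2$, Theorem 1 holds, but we have no matching lower bound. Our constants depend on $d$, and we count runs without charging for work on the surrogate. Models with kinks, such as stochastic activity networks, lie outside Assumption 1.
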